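\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\habs}{h_{\mathrm{abs}}}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Undecidability of Erd\H{o}s--Szekeres Problems for Patterns and Empty Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Undecidability of Erd\H{o}s--Szekeres Problems}
\institute{}
\maketitle

\begin{abstract}
SAT solvers have determined, in several cases, how many points in the plane force a convex $\ell$-gon or an empty convex $k$-gon. We show that this kind of problem becomes undecidable when polygons are replaced by finite lists of order types. There is a fixed finite list $\G$ such that no algorithm can decide, given a finite list $\HH$, whether every sufficiently large point set in general position contains a copy of a member of $\G$ or an empty copy of a member of $\HH$. The same holds for abstract order types, the relaxation used in SAT encodings. For point sets, the problem remains undecidable even when the relaxation is known to have solutions of every size. The proof forces a Horton-like structure inside every large solution and records a computation in the way its rows interleave.
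\end{abstract}

\section{Introduction}

Many theorems in discrete geometry say that every sufficiently large planar point set contains one of a few small configurations, and SAT solvers have become a leading tool for finding the exact thresholds. Heule and Scheucher~\cite{hs} proved that 30 points force an empty convex hexagon, and that 24 points force an empty convex hexagon or a convex heptagon. Krapivin, Przybocki, and Heule~\cite{kph} showed that 24 is optimal, using a method they call satisfiability modulo realizability. These computations treat one size at a time. An upper bound comes from refuting a combinatorial relaxation whose solutions are \emph{abstract order types}, and a lower bound comes from realizing one of its solutions by actual points. In this paper, we ask whether any algorithm can tell if a threshold exists at all, and whether the relaxation can be trusted on that question.

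All point sets are finite and in general position. A \emph{copy} of an order type in a set $P$ is a subset with the same triple orientations, up to relabeling. The copy is \emph{empty} if its convex hull contains no other point of $P$. For finite lists $\HH$ and $\G$ of abstract order types, let $h(\HH,\G)$ be the least $n$ such that every set of at least $n$ points contains an empty copy of a member of $\HH$ or a copy of a member of $\G$. Let $h(\HH,\G)=\infty$ if there is no such $n$. Define $\habs(\HH,\G)$ in the same way, with abstract order types in place of point sets, so that $h\le\habs$.

\begin{theorem}\label{thm:main}
There is a finite list $\G$ such that no algorithm decides, given a finite list $\HH$, whether $h(\HH,\G)<\infty$. The same is true for $\habs$.
\end{theorem}

The authors of~\cite{kph} observe that all of the theorems on holes and gons that they survey remain true for abstract order types. For general patterns the two settings differ, and realizability alone is enough to cause undecidability.

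\begin{theorem}\label{thm:gap}
For the same list $\G$, it is undecidable whether $h(\HH,\G)<\infty$ even under the promise that $\habs(\HH,\G)=\infty$. In particular, there are lists with $h(\HH,\G)<\infty=\habs(\HH,\G)$.
\end{theorem}

\begin{corollary}\label{cor}
For the same list $\G$, no computable function of $\HH$ bounds all finite values of $h(\HH,\G)$, or all finite values of $\habs(\HH,\G)$. If ZFC is consistent, there is a list $\HH$ for which $h(\HH,\G)=\infty$ is true but not provable in ZFC.
\end{corollary}

Our lists are very large, and the proof uses both kinds of pattern. It does not settle the case $\G=\emptyset$.

We reduce from the immortality problem for piecewise affine maps. Two difficulties arise.
\begin{enumerate}
\item A forbidden pattern can only say that something is absent. We need the patterns to force a long computation in \emph{every} large solution, although the computation can use only a bounded number of points at a time.
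\item An order type has no labels, no left, and no up. The data has to be readable from orientations alone, and no subset of an intended solution may be misread as an error.
\end{enumerate}
For the first, we show that a fixed list $\G$ together with the empty convex octagon forces a hierarchy of interleaved rows, as in Horton's construction~\cite{horton}. For the second, we prove that the order type determines this hierarchy. The data is stored in the interleaving, using an averaging technique of Kari~\cite{kari}.

The paper is organized as follows. Section~\ref{sec:background} gives the context, and Section~\ref{sec:order} introduces order types and splits. Section~\ref{sec:force} defines $\G$ and proves the structural result. Section~\ref{sec:reduction} describes the reduction and proves Theorem~\ref{thm:main} and Corollary~\ref{cor}. Section~\ref{sec:gap} proves Theorem~\ref{thm:gap}. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss related work and open problems.

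\section{Gons, Holes, and Other Patterns}\label{sec:background}

A \emph{$k$-gon} is a set of $k$ points in convex position, and a \emph{$k$-hole} is an empty $k$-gon. Erd\H{o}s and Szekeres~\cite{es} proved that every large point set contains a $k$-gon. Their theorem settles our problem when $\HH=\emptyset$: the value $h(\emptyset,\G)$ is finite exactly when some member of $\G$ is in convex position.

Empty patterns behave less predictably. Harborth~\cite{harborth} showed that ten points force a 5-hole, while Horton~\cite{horton} built arbitrarily large sets with no 7-hole. The case of 6-holes stayed open for about three decades, until Gerken~\cite{gerken} and Nicol\'as~\cite{nicolas} showed that they are unavoidable. The number $h(k,\ell)$ studied in~\cite{kph} is $h(\HH,\G)$ for $\HH=\{k\text{-gon}\}$ and $\G=\{\ell\text{-gon}\}$.

Our source of undecidability is the following. A \emph{system} is a finite family of closed unit squares $S_i\subset\mathbb{R}^2$ with integer corners, together with affine maps $f_i(x)=A_ix+b_i$ with rational coefficients. It is \emph{immortal} if there are infinite sequences $(x_j)$ and $(i_j)$ with $x_j\in S_{i_j}$ and $x_{j+1}=f_{i_j}(x_j)$ for all $j\ge0$. The next result follows from Hooper's theorem on Turing machines~\cite{hooper}; see~\cite{blondel}, and~\cite{kari} for this formulation.

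\begin{theorem}[\cite{hooper,blondel,kari}]\label{thm:immortal}
It is undecidable whether a given system is immortal.
\end{theorem}

\section{Order Types and Splits}\label{sec:order}

\subsection{Abstract Order Types}

Let $P$ be a finite set with an alternating function $\sigma$ from ordered triples of distinct elements to $\{+,-\}$. We read $\sigma(p,q,r)=+$ as ``$r$ lies to the left of the directed line $pq$''. A linear order on $P$ is \emph{admissible} if, for all $p<q<r<s$, the sequence
\[
\sigma(p,q,r),\quad \sigma(p,q,s),\quad \sigma(p,r,s),\quad \sigma(q,r,s)
\]
changes sign at most once. These are the order type axioms of~\cite{kph}. The left-to-right order of a point set is admissible. An \emph{abstract order type} is a pair $(P,\sigma)$ that has an admissible order, and an \emph{ordered set} is one with a chosen admissible order. Copies must preserve $\sigma$, but they need not preserve the order.

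For $X\subseteq P$, let $\conv X$ consist of $X$ and the points of $P$ inside triangles spanned by $X$. We call $X$ an \emph{island} if $\conv X=X$. In an ordered set, for $p<q$, a point $r$ is \emph{above} $pq$ if $\sigma(p,q,r)=+$ and \emph{below} $pq$ otherwise. A \emph{cup} is a subset whose increasing triples all have sign $+$, and a \emph{cap} is one whose increasing triples all have sign $-$.

We use the following standard facts, which hold for abstract order types as they do for point sets~\cite{knuth,om}.
\begin{itemize}
\item The set $\conv X$ is an island, an island of an island is an island, and every proper island can be enlarged to an island with one more point.
\item Intervals of an admissible order are islands. If $Q$ is an island and $a\notin Q$, then the \emph{radial order} from $a$, in which $p<q$ when $\sigma(p,q,a)=+$, is admissible on $Q$.
\item The Erd\H{o}s--Szekeres theorem holds. In any admissible order, the first and last vertices of a convex polygon cut its boundary into a cup and a cap.
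\item A sequence is a cup (a cap) if every three consecutive terms form one.
\end{itemize}

A cup $p_1<\dots<p_k$ is \emph{open} in an ordered set $X$ if no $s\in X$ with $p_i<s<p_{i+1}$ lies above $p_ip_{i+1}$. \emph{Open caps} are defined with ``below''. Both are holes of $X$.

\subsection{Splits}

A \emph{split} of an ordered set is a partition into a nonempty \emph{lower part} $L$ and a nonempty \emph{upper part} $U$ such that every point of $U$ is above every line through two points of $L$, and every point of $L$ is below every line through two points of $U$. The parts may interleave arbitrarily in the order. If $g$ is the indicator function of $U$, the condition says that
\begin{equation}\label{eq:split}
\sigma(p,q,r)=\operatorname{sign}\bigl(g(p)-2g(q)+g(r)\bigr)
\end{equation}
for all $p<q<r$ on which $g$ is not constant.

The \emph{word} of the split is the sequence of values of $g$. A \emph{run} is a maximal interval contained in one part. A pair $p<q$ is an \emph{ascent} if $(g(p),g(q))=(0,1)$ and a \emph{descent} if $(g(p),g(q))=(1,0)$. \emph{Rotating} means reversing the order and exchanging lower and upper parts. It preserves splits and exchanges cups with caps, so each statement below has a rotated counterpart.

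\begin{lemma}\label{lem:basic}
Let $(L,U)$ be a split.
\begin{enumerate}
\item[(a)] Both parts are islands, and no line through two points of one part separates two points of the other.
\item[(b)] If $p<q$ is an ascent, all points after $q$ are below $pq$, and all points before $p$ are above $pq$. For a descent, the opposite holds.
\item[(c)] If $p<s<p'$ lie in $L$, the point $s$ is above $pp'$, and $u\in U$, then $s$ is inside the triangle $pp'u$.
\item[(d)] If a cup meets both parts, only its first and last points can lie in $U$.
\item[(e)] An open cup of $L$ and an open cap of $U$, each with at least two points, together form a hole. Conversely, a hole that meets both parts consists of an open cup of $L$ and an open cap of $U$.
\end{enumerate}
\end{lemma}
\begin{proof}
A point inside a triangle is above one of its sides and below another, which gives the first claim of (a). The second is part of the definition. Part (b) is immediate from~\eqref{eq:split}. In (c), the point $s$ is to the left of each of $pp'$, $p'u$, and $up$. For (d), a triple of a cup whose middle point is in $U$ must lie entirely in $U$. So an inner point in $U$ would put the whole cup in $U$.

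For (e), traverse the cup forward and then the cap backward. All other vertices lie to the left of each edge, so this is a convex polygon. A point of $L$ inside it is to the left of the two edges joining the cup to the cap, which places it between the ends of the cup. It is also above every edge of the cup, contradicting openness. Points of $U$ are excluded symmetrically. The converse follows from (c) and its rotation. \qed
\end{proof}

An ordered set is \emph{layered} if every subset with at least 10 points has a split. The threshold 10 will be needed only in Section~\ref{sec:gap}.

A \emph{regular set of depth $d$} is an ordered set $X$ together with subsets $X_w$, called \emph{rows}, indexed by the binary words $w$ of length at most $d$. The empty word indexes $X$ itself. For $|w|<d$, we require that $X_w$ is the disjoint union of $X_{w0}$ and $X_{w1}$, that~\eqref{eq:split} holds on $X_w$ for the indicator of $X_{w1}$, and that all runs have at most 7 points. The \emph{word of the row} $X_w$ is the word of this partition.

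Intervals of a regular set are again regular, and all rows are islands of $X$. Any $8^{|w|}$ consecutive points of $X$ include a point of $X_w$. Any 16 consecutive points of a row $X_w$ with $|w|<d$ include an ascent and a descent.

\section{Forcing a Horton-Like Structure}\label{sec:force}

In this section, we define $\G$ and prove the following.

\begin{proposition}\label{prop:structure}
For all $d$ and $N$, every sufficiently large abstract order type with no 8-hole and no copy of a member of $\G$ contains an island with at least $N$ points that is regular of depth $d$ in some admissible order.
\end{proposition}

\subsection{Testing for Splits on Small Subsets}

\begin{lemma}\label{lem:witness}
There is a constant $n_0$ such that every ordered set that is not layered has a subset $X$ with $10\le|X|\le n_0$ that has no split.
\end{lemma}
\begin{proof}
Call a function to $\{0,1\}$ \emph{consistent} if it satisfies~\eqref{eq:split}. Constant functions are consistent. We first show that an ordered set has at most 20 consistent functions.

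By Lemma~\ref{lem:basic}(b), a pair cannot be an ascent for one function and a descent for another unless it consists of the two endpoints. So the restrictions of the consistent functions to the other points form a chain in the pointwise order. Suppose that this chain has four nonconstant members. For $0\le j\le4$, choose a point $b_j$ at which exactly $j$ of the four equal 1. For $i<j<k$, one function takes the values $(0,1,1)$ on $(b_i,b_j,b_k)$ and another takes $(0,0,1)$. By~\eqref{eq:split}, the point $b_j$ cannot lie between $b_i$ and $b_k$. Hence each of $b_1,b_2,b_3$ is first or last among the five points, which is impossible. There are thus at most five restrictions, and each has at most four extensions.

Now let $X$ be a minimal subset with at least 10 points and no split, and assume $|X|>10$. For each $p\in X$, choose a nonconstant consistent function $g_p$ on $X\setminus\{p\}$. Say that $p$ and $q$ \emph{agree} if $g_p=g_q$ on $X\setminus\{p,q\}$. No four points agree pairwise. Otherwise their functions would combine to a nonconstant function on $X$, and this function would be consistent because every triple misses one of the four points.

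If $|X|$ exceeds a suitable constant, Ramsey's theorem therefore gives 4000 points that pairwise disagree. For each pair, fix a third point at which their functions differ. Choose 21 of the 4000 points uniformly at random. The expected number of chosen pairs whose third point is also chosen is at most $\binom{21}{2}\cdot19/3998<1$. So for some choice, the 21 functions remain distinct after the 21 points are deleted. This contradicts the bound of 20. \qed
\end{proof}

We define $\G$ to be the list of all abstract order types with at most $24n_0+3$ points that are not layered in any admissible order.

\subsection{Finding a Layered Island}

Avoiding $\G$ gives each small subset its own layered order, and these orders need not be compatible. A large convex polygon lets us choose one order on a large island.

\begin{lemma}\label{lem:layered}
For every $N$, every sufficiently large abstract order type with no copy of a member of $\G$ has an island with at least $N$ points that is layered in some admissible order.
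\end{lemma}
\begin{proof}
Take a convex polygon with $3N+3$ vertices. Mark three vertices so that the others form three arcs $C_1,C_2,C_3$ of $N$ vertices each, and let $Q_i=\conv C_i$. The two marks at the ends of $C_i$ lie outside $Q_i$, so each induces an admissible radial order on $Q_i$.

Suppose that none of these six ordered sets is layered. For each $i$ and each mark $a$ at an end of $C_i$, Lemma~\ref{lem:witness} gives $X_{i,a}\subseteq Q_i$, with $10\le|X_{i,a}|\le n_0$, that has no split in the radial order from $a$. Let $Y$ consist of the marks, the six sets $X_{i,a}$, and, for each point of $X_{i,a}$, at most three vertices of $C_i$ whose hull contains it. Then $|Y|\le24n_0+3$, so $Y$ has an admissible order $\prec$ in which it is layered.

Consider the polygon formed by the vertices that lie in $Y$. For some $i$, the arc $C'=C_i\cap Y$ contains neither its $\prec$-first nor its $\prec$-last vertex. If $a,a'$ are the marks at the ends of this arc, then $C'\cup\{a,a'\}$ is a cup or a cap with endpoints $a,a'$. After reversing $\prec$ if necessary, it is a cup.

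The set $(Y\cap\conv C')\cup\{a,a'\}$ has at least 10 points, so it has a split $(L,U)$. This set lies in the hull of the cup, and both parts are islands, so the cup meets both parts. By Lemma~\ref{lem:basic}(d), we have $C'\subseteq L$ and, say, $a\in U$. It follows that $X_{i,a}\subseteq L$. Thus $a$ is above every line through two points of $X_{i,a}$, which means that the radial order from $a$ agrees with $\prec$ on $X_{i,a}$. But $X_{i,a}$ has a split in the order $\prec$, a contradiction. \qed
\end{proof}

\subsection{Bounding the Runs}

\begin{proof}[of Proposition~\ref{prop:structure}]
By Lemma~\ref{lem:layered}, we may work in a large layered ordered set with no 8-hole. Every set below is obtained from it by passing to intervals and to parts of splits, so it is a layered island.

Let $\operatorname{cup}(X)$ and $\operatorname{cap}(X)$ be the largest sizes of an open cup and an open cap in $X$. Both are at most 7, and neither increases when we pass to an interval. We make three observations about a split $(L,U)$ of $X$.
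\begin{enumerate}
\item[(i)] We have $\operatorname{cup}(U)\le\operatorname{cup}(X)$ and $\operatorname{cap}(L)\le\operatorname{cap}(X)$, since an open cup of $U$ and an open cap of $L$ are open in $X$.
\item[(ii)] An open cup of a run $\rho\subseteq L$ extends to an open cup of $X$ by adding the points of $U$ adjacent to $\rho$. So $\operatorname{cup}(\rho)\le\operatorname{cup}(X)-1$, and $\operatorname{cup}(\rho)\le\operatorname{cup}(X)-2$ if $\rho$ is neither the first nor the last run. The same holds for caps and runs in $U$. In particular, $\operatorname{cup}+\operatorname{cap}$ is strictly smaller on every run than on $X$.
\item[(iii)] Any eight consecutive points of a set include three consecutive points that form a cup, since otherwise they form an 8-hole. Such a cup is open. The same holds for caps. By Lemma~\ref{lem:basic}(e), if both parts have at least eight points, then $\operatorname{cup}(L)\le4$ and $\operatorname{cap}(U)\le4$.
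\end{enumerate}

First, for every $M$, each sufficiently large $X$ has an interval with a split whose parts both have at least $M$ points. Indeed, if one part of a split of $X$ has fewer than $M$ points, then the other has a run with at least $(|X|-M)/M$ points. We pass to this run and use induction on $\operatorname{cup}+\operatorname{cap}$.

Call $X$ \emph{tame} if $\operatorname{cup}(X)\le4$ and $\operatorname{cap}(X)\le4$. Apply the previous paragraph and take the lower part. By (iii), this gives a large set with $\operatorname{cup}\le4$. Apply it again inside this set and take the upper part. By (i) and (iii), the result is large and tame.

Next, for every $M\ge64$, each sufficiently large tame set $X$ has an interval of at least $M$ points with a split whose runs have at most 7 points. To see this, take a split of $X$. By (ii) and (iii), a run with at least eight points that is neither first nor last would give an open cup or cap with five points. So we are done if at least $M$ points remain after deleting the first and last runs. Otherwise one of these two runs has at least $(|X|-M)/2$ points, and we again use induction on $\operatorname{cup}+\operatorname{cap}$. Both parts of the resulting split are tame, by (i) and (iii).

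Finally, we show by induction on $d$ that every large tame set has a long interval that is regular of depth $d$. Take a very long interval with a split $(L,U)$ as in the last paragraph. By induction, $L$ has a long interval that is regular of depth $d-1$. Its range contains many points of $U$, because the runs are short. Among these points, find a long interval of $U$ that is regular of depth $d-1$. The points of $L\cup U$ in the range of that interval form a regular set of depth $d$. \qed
\end{proof}

\section{Description of the Reduction}\label{sec:reduction}

Fix a system $(S_i,f_i)$. We construct a list $\HH$ according to the following plan.
\begin{enumerate}
\item The word of each row encodes a sequence of integer vectors, whose average is a point of some square $S_i$.
\item A local rule makes the average of the row $X_{w0101}$ the image of the average of $X_w$ under $f_i$.
\item The list $\HH$ consists of the 8-gon and of regular sets of bounded size in which the rule fails.
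\end{enumerate}

\subsection{Writing Vectors Into Rows}

A \emph{symbol} is a triple $(i,z,c)$, where the \emph{digit} $z$ is a corner of $S_i$ and the \emph{carry} $c$ belongs to a finite set $\mathcal{C}\subset\mathbb{Q}^2$ containing $0$. We specify $\mathcal{C}$ in the proof of Lemma~\ref{lem:build}. Assign distinct strings of $m\ge1$ bits to the symbols.

Put $\alpha=10$ and $\beta=100$. The \emph{block} of a symbol is the word $\alpha^3\beta^3$, followed by $\alpha\beta$ for each bit $0$ and $\beta\alpha$ for each bit $1$ of its string. Every block has length $B=5(m+3)\ge20$, and exactly $2/5$ of its letters are 1. Concatenations of blocks have the following properties.
\begin{itemize}
\item They contain neither $11$ nor $000$.
\item A prefix of length $t$ contains $2t/5$ ones, up to an error of at most 2.
\item The word $\alpha^3\beta^31$ occurs exactly at the beginnings of blocks. So any factor of length at least $3B$ determines where its blocks begin.
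\end{itemize}

Let $\tau=0101$, let $\lambda=(3/5)^2(2/5)^2$, and let $\ell=10\cdot8^4B$. A \emph{window} is a regular set $W$ of depth 5 with $\ell$ points. Each of its rows of depth at most 4 has at least $10B$ points. We call $W$ \emph{legal} if the following hold.
\begin{enumerate}
\item[(L1)] The words of $W$, $W_0$, $W_{01}$, $W_{010}$, and $W_\tau$ are factors of concatenations of blocks.
\item[(L2)] If two consecutive blocks in the first half of $W$ have symbols $(i,z,c)$ and $(i',z',c')$, then $i'=i$ and
\begin{equation}\label{eq:carry}
c'-c=f_i(z)-\lambda^{-1}\sum z''.
\end{equation}
The sum is over the digits $z''$ of the blocks of $W_\tau$ whose first point lies in the first of the two blocks.
\end{enumerate}
The second half of $W$ contains at least $5B$ points of $W_\tau$, so all blocks in this sum are complete.

Let $K=8^4(\ell+1)+128$. An \emph{error} is a regular set $Z$ of depth 10 with at most $K$ points such that
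\begin{itemize}
\item the first and last points of $Z$ lie in $Z_{00}$; and
\item the row $Z_\tau$ has an interval $W$ of $\ell$ points such that neither $W$ nor its rotation is legal.
\end{itemize}
The list $\HH$ consists of the 8-gon and the abstract order types of all errors. It can be computed from the system by exhaustive search.

\subsection{Building Point Sets From an Orbit}

\begin{lemma}\label{lem:build}
Suppose that the system is immortal. For every $n$, there is a set $P_n$ of $n$ points in the plane, divided recursively by splits into rows down to single points, such that $P_n$ has no 8-hole and every interval of $\ell$ points in a row is legal.
\end{lemma}
\begin{proof}
Let $(x_j)$ and $(i_j)$ witness immortality. For each binary word $w$ with $|w|\le n+4$, we define an infinite concatenation of blocks $\omega_w$. The points are $1,2,3,\dots$, and they form the row indexed by the empty word. The row $w0$ consists of the members of row $w$ at which $\omega_w$ has a 0, and the row $w1$ consists of the others.

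Put $j=\lfloor|w|/4\rfloor$, and write $x=x_j$, $x'=x_{j+1}$, and $i=i_j$. For $k\ge0$, block number $k$ of $\omega_w$ has symbol $(i,z_k,c_k)$, where
\[
z_k=\lfloor(k+1)x\rfloor-\lfloor kx\rfloor
\]
and floors are taken coordinatewise. This is a corner of $S_i$.

We define the carries by downward induction on $|w|$. They are zero if $|w|>n$. Otherwise, let $k'$ be the number of blocks of row $w\tau$ that begin before block $k$ of row $w$. Every block has the same number of zeros, so $k'$ depends only on $k$ and on the words $\omega_{w0}$, $\omega_{w01}$, and $\omega_{w010}$, which are already defined. Set
\[
c_k=A_i\lfloor kx\rfloor+kb_i-\lambda^{-1}\lfloor k'x'\rfloor .
\]
These carries satisfy~\eqref{eq:carry}, because row $w\tau$ uses the vector $x'$.

The number of points of row $w\tau$ before block $k$ differs from $\lambda Bk$ by at most 8, so $|k'-\lambda k|\le2$. Since $x'=A_ix+b_i$, we get
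\[
\|c_k\|_\infty\le\|A_i\|_\infty+\lambda^{-1}\bigl(2\|x'\|_\infty+1\bigr).
\]
As $x'$ lies in one of the squares, the size of $c_k$ is bounded in terms of the system alone, and so is its denominator. These bounds are computable and do not depend on $m$. We take $\mathcal{C}$ to be the set of all rational vectors that obey them.

Now keep the points $1,\dots,n$. Each $\omega_w$ begins with $10$, so every row with at least two points has two nonempty parts. Hence the rows of depth $n$ have at most one point, and all intervals of $\ell$ points in rows are legal. To realize the set, give point $p$ the $x$-coordinate $p$. Working up from single points, realize the two parts of each row separately and translate the upper part far enough upward.

It remains to bound the holes, which we do as in~\cite{horton}. We claim that an open cup of a row has at most 4 points. If it lies in the upper part, it is open there, and we use induction. Otherwise, by Lemma~\ref{lem:basic}(d), at most two of its points are in the upper part. Its other points are consecutive in the cup, and by openness they lie in a single run, which has at most 2 points. In the same way, an open cap has at most $2+1=3$ points. Applying Lemma~\ref{lem:basic}(e) to the smallest row containing a hole shows that the hole has at most 7 points. \qed
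\end{proof}

Every subset of $P_n$ with at least two points is split by the smallest row containing it. So $P_n$ is layered and has no copy of a member of $\G$.

\subsection{Recognizing Rows From the Order Type}

We must also show that no island of $P_n$ has the order type of an error. This takes an argument, because the order and the rows of the error are not given to be those of $P_n$.

\begin{lemma}\label{lem:unique}
A regular set $X$ of depth 2 with at least 200 points has no split other than $(X_0,X_1)$.
\end{lemma}
\begin{proof}
Let $g$ be the indicator function of the upper part of a split. Let $I$ be the set of points of $X_0$ between the first and last points of $X_1$. It is an interval of $X_0$ with at least 16 points. For $p<q$ in $I$, there are points of $X_1$ before $p$ and after $q$, and they are all above $pq$. By Lemma~\ref{lem:basic}(b), we have $g(p)=g(q)$. So $g$ is constant on $I$.

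The set $I$ contains an ascent and a descent of the split $(X_{00},X_{01})$. By Lemma~\ref{lem:basic}(b), each $e\in X_0\setminus I$ is above one of these two lines and below the other. So $g(e)$ cannot differ from the value of $g$ on $I$. Thus $g$ is constant on $X_0$, and by rotation it is constant on $X_1$. Equation~\eqref{eq:split} determines which of the two is the upper part. \qed
\end{proof}

\begin{lemma}\label{lem:uncut}
Let $Z$ be a regular set of depth 2 with $|Z_0|>30$ whose first and last points lie in $Z_{00}$. Suppose that $Z$ is partitioned into two islands $E$ and $F$, and that no line through two points of one separates two points of the other. Then $Z_{01}\subseteq E$ or $Z_{01}\subseteq F$.
\end{lemma}
\begin{proof}
Suppose that $Z_{01}$ meets both $E$ and $F$. Ascents and descents will refer to the split $(Z_{00},Z_{01})$ of $Z_0$. By Lemma~\ref{lem:basic}(b), the line of an ascent separates all later points of $Z_0$ from $Z_1$. The line of a descent separates all earlier points of $Z_0$ from $Z_1$.

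Suppose first that there are points $u\in Z_1\cap E$ and $u'\in Z_1\cap F$. Let $p\in Z_0\cap E$ and $p'\in Z_0\cap F$. The point $p'$ is to the left of $pu$ exactly when $p'<p$, and $u'$ is to the left of $pu$ exactly when $u'<u$. Since $p'$ and $u'$ are on the same side, the order of $p$ and $p'$ does not depend on their choice. So $E$ and $F$ cut $Z_0$ into a prefix and a suffix. Both $E$ and $F$ meet $Z_1$, so the prefix contains no ascent and the suffix contains no descent. This gives $|Z_0|\le30$, a contradiction.

We may therefore assume that $Z_1\subseteq E$. Choose $q\in Z_{01}\cap F$, and let $p$ and $p'$ be the first and last points of $Z$. By Lemma~\ref{lem:basic}(c), the point $q$ is inside the triangle formed by $p$, $p'$, and any point of $Z_1$. Since $E$ is an island, $p\in F$ or $p'\in F$. If $p\in F$, the ascent $(p,q)$ forces all points of $Z_0$ after $q$ into $F$, including $p'$. If $p'\in F$, the descent $(q,p')$ forces all points of $Z_0$ before $q$ into $F$, including $p$. So both hold, and $Z_0\subseteq F$. This is again a contradiction. \qed
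\end{proof}

\begin{lemma}\label{lem:complete}
If the system is immortal, then $h(\HH,\G)=\infty$.
\end{lemma}
\begin{proof}
It remains to show that no island of $P_n$ is a copy of an error $Z$. Suppose otherwise, and identify $Z$ with the island. We refer to the order, rows, and splits of $P_n$ as the \emph{true} ones.

The smallest true row containing $Z$ divides it into two parts. By Lemma~\ref{lem:basic}(a) and Lemma~\ref{lem:uncut}, the set $X=Z_{01}$ lies in one of them. Choose $a\in Z$ in the other. Then $\sigma(p,q,a)$ has the same value for all pairs $p,q\in X$ that are increasing in the true order. Since $a\in Z_1\cup Z_{00}$, the same is true for the order of $Z$. So the two orders on $X$ are equal or opposite. After rotating $P_n$ if necessary, they are equal.

Consider the rows $X$, $X_0$, and $Z_{\tau w}$ for $|w|\le4$. Each is regular of depth 2 and has at least $10B\ge200$ points. By Lemma~\ref{lem:unique}, its split in $Z$ is the one induced by the smallest true row containing it.

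Let $R$ be the smallest true row containing $Z_\tau=X_{01}$. By the last paragraph, $R$ is disjoint from $X_1$ and $X_{00}$. Moreover, $X_1$ is above every line through two points of $R$, and $X_{00}$ is below every such line. Suppose that $s\in R$ lies between two points of $Z_\tau$ in the order. By Lemma~\ref{lem:basic}(c) or its rotation, $s\in\conv X$. Since $X$ is an island of $Z$, and hence of $P_n$, we get $s\in X$, and so $s\in Z_\tau$.

Thus $Z_\tau$ is an interval of $R$. Its parts are long intervals of $R_0$ and $R_1$, so these are the smallest true rows containing them. Continuing in this way, $Z_{\tau w}=Z_\tau\cap R_w$ for all $|w|\le5$. By Lemma~\ref{lem:build}, every interval of $\ell$ points in $Z_\tau$ is legal, or its rotation is legal if we rotated $P_n$. So $Z$ is not an error. \qed
\end{proof}

\subsection{Recovering an Orbit}

\begin{lemma}\label{lem:sound}
If $\habs(\HH,\G)=\infty$, then the system is immortal.
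\end{lemma}
\begin{proof}
Fix $t$. By Proposition~\ref{prop:structure}, there are arbitrarily large regular sets $Y$ of depth $4t+10$ with no empty copy of a member of $\HH$. Call an interval of $\ell$ points in a row \emph{inner} if the row has at least 64 points on each side of it.

Let $R$ be a row of $Y$ of depth at most $4t$, and let $W$ be an inner interval of $R_\tau$. The range of $W$ contains fewer than $8^4(\ell+1)$ points of $R$. Extend this range by at most 64 points in each direction, so that it begins and ends in $R_{00}$. The resulting interval of $R$ is an island with at most $K$ points, so it is not an error. Hence $W$ or its rotation is legal.

The word of a legal window contains $00$ in every block, while the word of a window with a legal rotation does not contain $00$. Consecutive windows overlap, so the same alternative holds for all inner intervals of $R_\tau$. The same reasoning applies to the rotation of $Y$.

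Put $R^0=Y_\tau$, and then rotate $Y$ if necessary so that all inner intervals of $R^0$ are legal. With this orientation, put $R^{j+1}=(R^j)_\tau$ for $j<t$. If the inner intervals of $R^j$ are legal, then (L1) shows that the word of $R^{j+1}$ contains $00$ far from its ends. So the inner intervals of $R^{j+1}$ are legal as well. By induction, this holds for $R^0,\dots,R^t$.

Overlapping windows agree on the positions of blocks. Apart from $O(1)$ points at each end, the row $R^j$ therefore consists of $n_j$ blocks with a common index $i_j$. Here and below, the implied constants depend only on the system. By (L1), we have $n_{j+1}=\lambda n_j+O(1)$. Let $x_j\in S_{i_j}$ be the average of the digits of these $n_j$ blocks. When we sum~\eqref{eq:carry} along $R^j$, the carries telescope, and we obtain
\[
n_jf_{i_j}(x_j)-\lambda^{-1}n_{j+1}x_{j+1}=O(1).
\]
Thus $x_{j+1}=f_{i_j}(x_j)+O(1/n_j)$.

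Let $|Y|\to\infty$. Then every $n_j$ tends to infinity, and by compactness the system has an exact orbit of length $t$ inside the squares. Since $t$ is arbitrary, compactness also gives an infinite orbit. \qed
\end{proof}

\subsection{Summary}

\begin{proof}[of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:complete} and~\ref{lem:sound} and the inequality $h\le\habs$ show that the following are equivalent: the system is immortal, $h(\HH,\G)=\infty$, and $\habs(\HH,\G)=\infty$. The list $\G$ does not depend on the system, and $\HH$ is computable from it. The result follows from Theorem~\ref{thm:immortal}. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor}]
The first $n$ points of an ordered set form an island. So $h(\HH,\G)\le n$ holds exactly when every set of exactly $n$ points contains one of the patterns. This is decidable by Tarski's theorem~\cite{tarski}, and its analogue for $\habs$ is decidable by exhaustive search. A computable bound on the finite values would therefore contradict Theorem~\ref{thm:main}.

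It also follows that ZFC proves $h(\HH,\G)<\infty$ whenever this is true. If ZFC were consistent and proved every true statement of the form $h(\HH,\G)=\infty$, a search through proofs would decide the problem. \qed
\end{proof}

\section{Comparison of Real and Abstract Solutions}\label{sec:gap}

For the lists above, $h$ and $\habs$ are finite in the same cases. We now modify $\HH$ so that abstract solutions always exist, without changing the large real solutions. Let $\Gamma$ be an unrealizable abstract order type with nine points~\cite{ringel,om}, and fix an admissible order on it.

\begin{lemma}\label{lem:nowhere}
There are arbitrarily large layered ordered sets in which every island with at least 64 points contains a copy of $\Gamma$.
\end{lemma}
\begin{proof}
Take $P_n$ from Lemma~\ref{lem:build} for any immortal system. Replace each point by a \emph{cluster} of nine consecutive points forming a copy of $\Gamma$. Orient each triple that is not inside one cluster by~\eqref{eq:split}, applied to the smallest row containing it.

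Four points that are not in one cluster are split into two sets of at most three points. They can therefore be realized in their given order, so the order is admissible. A subset with at least 10 points meets two clusters, so it has a split. Hence the new set is layered.

An island $I$ with at least 64 points meets at least eight clusters. The corresponding points of $P_n$ do not form a hole, so three of them span a triangle containing another point $s$ of $P_n$. Triples from distinct clusters are oriented as in $P_n$. The entire cluster of $s$ thus lies in a triangle spanned by $I$, and so it lies in $I$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:gap}]
Given $\HH$, choose $k\ge64$ at least as large as every member of $\HH$. Let $\HH'$ consist of all abstract order types with exactly $k$ points that contain an empty copy of a member of $\HH$ and contain no copy of $\Gamma$.

The sets of Lemma~\ref{lem:nowhere} have no copy of a member of $\G$ and no empty copy of a member of $\HH'$. So $\habs(\HH',\G)=\infty$.

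A set of points in the plane contains no copy of $\Gamma$. If it has at least $k$ points, each of its islands with fewer than $k$ points extends to an island with exactly $k$ points. Such a set therefore has an empty copy of a member of $\HH'$ if and only if it has an empty copy of a member of $\HH$. Thus $h(\HH',\G)$ is finite if and only if $h(\HH,\G)$ is finite, and Theorem~\ref{thm:main} completes the proof. \qed
\end{proof}

\section{Related Work}\label{sec:related}

Deciding whether a single abstract order type is realizable is $\exists\mathbb{R}$-complete~\cite{mnev,shor}, and hardness of approximation for related problems is studied in~\cite{dorfer}. These results concern a fixed number of points, where the problems are decidable. For unbounded sizes, Bukh and Matou\v{s}ek~\cite{bm} gave an algorithm that decides Erd\H{o}s--Szekeres-type statements about semialgebraic predicates on sequences of real numbers. Their statements have no emptiness condition. We know of no earlier undecidability result for the unavoidability of finitely many patterns in planar point sets.

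Several of our tools come from earlier work. Splits, and the analysis of holes through open cups and caps, are due to Horton~\cite{horton} and were developed by Valtr~\cite{valtr}. Partitions as in Lemma~\ref{lem:uncut} underlie the decomposition of order types by Bouvel, F\'eray, Goaoc, and Koechlin~\cite{bfgk}. Representing an orbit by averages of integer digits with bounded carries is Kari's method for tilings of the hyperbolic plane~\cite{kari}, later applied to Baumslag--Solitar groups by Aubrun and Kari~\cite{ak}. In those settings, the hierarchy of rows is supplied by the ambient space, while here it has to be forced and then recognized. Bukh, Chao, and Holzman~\cite{bch} conjectured that every large set with no hole of a given size contains a large Horton set. Proposition~\ref{prop:structure} is in the same spirit, but it also assumes that $\G$ is avoided.

\section{Conclusion and Future Work}\label{sec:conclusion}

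We showed that no algorithm decides whether a finite collection of patterns and empty patterns is unavoidable in large point sets. A search over increasing sizes finds the threshold when there is one, but no computable bound says how long to wait. The relaxation to abstract order types does not remove this obstacle, and it can have solutions of every size when the geometric problem has only finitely many.

Two restricted problems remain open. The first is the case $\G=\emptyset$, in which all patterns must be empty. We used $\G$ only to obtain the layered island of Lemma~\ref{lem:layered}, so it would be natural to try to force such an island with empty patterns. The second is the case in which the only empty pattern is a convex polygon, where the conjecture of~\cite{bch} suggests that an algorithm may exist. It would also be interesting to find small lists with $h<\habs$, and the solver of~\cite{kph} seems well suited to that search.

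\end{document}
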